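# The Limits of Sampling for Online Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In online feedback arc set, the vertices of a tournament arrive in adversarial order and must be inserted irrevocably into a ranking. Chen, Im, Moseley, Xu and Zhang (2024) showed that seeing a uniform λ-fraction of the vertices in advance improves the optimal competitive ratio from Θ(n) to Θ(1/λ). This paper determines how much any other sample can help. For a sample S drawn from an arbitrary, possibly correlated distribution, let κ be the larger of 1 and max_T |T|·Pr[S ∩ T = ∅]. No algorithm has ratio below κ/3, even if it knows the distribution. A single polynomial-time algorithm that does not know the distribution has ratio O(κ log log n). When vertices are sampled independently, with any probabilities, the optimal ratio is Θ(κ). In contrast, the pivot algorithm can have ratio Ω(log n) when κ = 1. We also bound from both sides the number of extra samples that each distribution needs to reach a target ratio.

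## 1 Introduction

A leaderboard has to turn inconsistent pairwise results into one ordered list. The standard formulation is the Feedback Arc Set (FAS) problem in tournaments: order the vertices so that few edges point backward. If players join over time and published comparisons cannot be withdrawn, one misleading early result can force Ω(n) backward edges.

Chen et al. (2024) showed that past data removes this obstacle. Given a uniform sample of λn vertices, the pivot algorithm is O(1/λ)-competitive, and this is optimal. They also treat skewed samples, in which vertices appear independently with known probabilities. Their method discards some sampled vertices and buys others until the sample is uniform again.

Past data need not satisfy either assumption. Players show up in groups, attendance varies from day to day, and the probabilities are rarely known. This paper asks what the best competitive ratio is for a given sampling distribution, and whether it can be approached without knowing that distribution.

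### 1.1 Our Contributions

Let ρ(ℚ) be the optimal competitive ratio when the sample S has distribution ℚ, and define

$$\kappa(\mathbb Q):=\max\Big\{1,\ \max_{T\subseteq V}|T|\cdot\Pr[S\cap T=\varnothing]\Big\}.$$

Our main result is that every distribution ℚ on subsets of V satisfies

$$\kappa(\mathbb Q)/3\ \le\ \rho(\mathbb Q)\ \le\ O(\kappa(\mathbb Q)\log\log n).$$

The lower bound (Theorem 3) hides a hard instance in a set that the sample may miss. The upper bound (Theorem 2) shows that no other construction can beat this one by more than an O(log log n) factor. Its algorithm uses no information about ℚ, not even κ.

For example, suppose the sample is only pairwise independent, with marginals at least λ. Chebyshev's inequality gives κ ≤ 1/λ, so the ratio is O(λ⁻¹ log log n).

For independent samples, and more generally for the submultiplicative samples defined below, a deterministic algorithm achieves O(κ) (Theorem 1). The pivot algorithm cannot give our general bound. There is a distribution with all marginals 1/2 and κ = 1 on which its ratio is Ω(log n) (Theorem 4).

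We then turn to extra sampling. Theorem 5 gives a lower bound for each distribution, valid even when extra vertices are chosen adaptively. It is tight up to an O(log log n) factor in the target ratio, and up to a constant factor in that ratio for independent samples.

| Sample | Upper Bound | Lower Bound |
|---|---|---|
| None | O(n) (Chen et al.) | Ω(n) (Chen et al.) |
| Uniform | O(1/λ) (Chen et al.) | Ω(1/λ) (Chen et al.) |
| Independent or submultiplicative | O(κ) (Theorem 1) | κ/3 (Theorem 3) |
| Arbitrary | O(κ log log n) (Theorem 2) | κ/3 (Theorem 3) |

Table 1: Competitive ratios without extra samples. The last two rows hold separately for every distribution in the class.

### 1.2 Related Work

Offline, the pivot algorithm is a 3-approximation (Ailon, Charikar, and Newman 2008). Sorting by indegree is a 5-approximation (Coppersmith, Fleischer, and Rudra 2010). Our first algorithm adapts the latter rule to a sample. Our second adds coordinate sampling, as used in nearest-neighbor search (Indyk and Motwani 1998), and standard randomly shifted rounding.

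Uniform advance samples have been studied for the secretary problem (Kaplan, Naori, and Raz 2020), correlation clustering (Lattanzi et al. 2021), and other minimization problems (Argue et al. 2022). Lattanzi et al. and Hebbar et al. (2026) also allow a bounded number of corruptions to a uniform sample. The latter work treats covering, facility location and Steiner tree.

The closest work is Chen et al. (2024), and we know of no later published improvement to its ranking bounds. Our lower bound extends their idea of hiding a hard instance in an unsampled set. A similar instance, with a pair followed by many witnesses, was used for clustering by Mathieu, Sankur, and Schudy (2010). The main work here is proving that this bound is nearly tight for every distribution.

## 2 Preliminaries

The vertex set V is known and has size n ≥ 8. An edge u → v is *backward* if v is ranked before u. We write OPT for the minimum number of backward edges and ALG for the number produced by an algorithm.

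**Definition 1 (Online FAS with a ℚ-Sample).** An adversary who knows ℚ and the algorithm fixes a tournament G on V. A set S is then drawn from ℚ, and the algorithm sees and orders G[S]. The remaining vertices arrive in an adversarial order, which may depend on S. Each reveals its edges to earlier vertices and must be inserted without changing their relative order. The algorithm is *r-competitive* if 𝔼[ALG] ≤ r·OPT against every adversary. The infimum of such r, over algorithms that know ℚ, is ρ(ℚ).

**Definition 2 (Miss Probabilities).** Let p(T) := Pr[S ∩ T = ∅] and μ(m) := max_{|T|=m} p(T). The distribution is *submultiplicative* if p(T ∪ T′) ≤ p(T)p(T′) for all disjoint T and T′.

Independent samples and uniform samples of fixed size are submultiplicative. Writing κ = κ(ℚ), we always have μ(0) = 1 and μ(m) ≤ κ/m for m ≥ 1.

**Lemma 1.** *For every set T and integer j ≥ 1,*

$$\Pr[|S\cap T|\le j]\le 2\mu(\lfloor |T|/2j\rfloor).$$

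*Consequently, Pr[|S ∩ T| ≤ j] ≤ 8κj/|T| for nonempty T and real j ≥ 1.*

*Proof.* Take 2j disjoint subsets of T, each of size ⌊|T|/2j⌋. If |S ∩ T| ≤ j, at least half of them are missed. Markov's inequality gives the first bound.

For the second, round j down to an integer. The claim is trivial if |T| < 2j. Otherwise ⌊|T|/2j⌋ ≥ |T|/4j, and we apply μ(m) ≤ κ/m. ∎

## 3 Online Feedback Arc Set with an Arbitrary Sample

Both of our algorithms follow the framework of Section 3.1. Sections 3.2 and 3.3 instantiate it, and Section 3.4 proves the lower bounds.

### 3.1 Algorithmic Framework

The *signature* of a vertex v is sig(v) := {w ∈ S : w → v}. It is known when v appears. A *key function* F maps subsets of S into a totally ordered set and is monotone: X ⊆ Y implies F(X) ≤ F(Y). The key of v is F(sig(v)).

> **Algorithm 1: Ranking by keys**
>
> Process S in any order, followed by the online vertices. Keep the list sorted by key. To insert v:
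> 1. Let K be the block of earlier vertices with the same key as v.
> 2. Place v in this block so that exactly |{u ∈ K : u → v}| members of K precede it.

**Notation and Analysis Framework.** For the analysis, name the vertices 1, …, n according to an optimal order. Call its backward edges *errors*. Let err(v) be the set of vertices joined to v by an error, and put d(v) := |err(v)|. Then ∑_v d(v) = 2·OPT.

Let S_c := S ∩ {1, …, c}. The sets sig(v) and S_{v−1} differ exactly on S ∩ err(v).

**Observation 1.** *If I is an interval of vertices immediately before or immediately after v, then |err(v) ∩ I| ≤ |I|/2.*

Otherwise, moving v across I would improve the optimal order.

**Definition 3 (Charges).** Let 1 ≤ c < n. A vertex v ≤ c is *charged at cut c* if either

- F(sig(v)) > F(S_c), or
- F(sig(v)) = F(S_c) = F(sig(u)) for some u ∈ err(v) with u > c.

For v > c, reverse the inequality in the first condition and require u ≤ c in the second. Let M be the number of pairs (v, c) such that v is charged at c.

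Charges do not depend on the arrival order. Monotonicity of F gives the following.

**Observation 2.** *A vertex with d(v) = 0 is never charged. If v is charged at c, it is charged at every cut between v and c.*

**Lemma 2.** *For every key function and arrival order, ALG ≤ OPT + 4M.*

*Proof.* Fix c, and let M_c be the number of vertices charged at c. Call a vertex *low* if it is at most c, and *high* otherwise.

Consider the block with key F(S_c) as it grows. Let a be its number of low vertices, and let h be the number of high vertices in its first a slots. Exactly h low vertices lie in its remaining slots. Any insertion increases h by at most one. An uncharged insertion leaves h unchanged, for the following reasons.

- An uncharged low vertex has no high in-neighbor in the block. It therefore enters one of the first a + 1 slots, while a increases by one.
- An uncharged high vertex has all a low vertices as in-neighbors. It therefore enters after the first a slots.

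So the final value of h is at most the number of charged vertices in the block.

Split the final list after the first a slots of this block. If the block is empty, split where it would be. Every vertex outside the block that lies on the wrong side of the split is charged. Hence at most 2M_c vertices lie on the wrong side.

Let h_c be the number of low vertices after position c of the final list. It equals the number of high vertices in the first c positions. Wherever the split falls, one of these two groups is entirely on its wrong side. Thus h_c ≤ 2M_c.

If π(v) is the final position of v, then ∑_v |π(v) − v| = 2∑_c h_c ≤ 4M. A permutation π has at most ∑_v |π(v) − v| inversions (Diaconis and Graham 1977). Each inversion adds at most one backward edge to the optimal order. ∎

### 3.2 Independent and Submultiplicative Samples

**Theorem 1.** *With F(X) = |X|, Algorithm 1 is (1 + 64Λ)-competitive for every ℚ, where Λ := ∑_{m=0}^n μ(m). If ℚ is submultiplicative, this ratio is O(κ).*

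*Proof.* Fix v with d(v) ≥ 1, and suppose it is charged at v + ℓ, where ℓ ≥ 0. Then

$$|S_{v+\ell}|\le|\mathrm{sig}(v)|\le |S_{v-1}|+d(v).$$

So {v + 1, …, v + ℓ} contains at most d(v) sampled vertices. By Lemma 1, this has probability at most 2μ(⌊ℓ/2d(v)⌋). The sum over ℓ is at most 4d(v)Λ.

Similarly, a charge at v − ℓ − 1 implies that {v − ℓ, …, v − 1} contains at most d(v) sampled vertices. Hence 𝔼[M] ≤ 16Λ·OPT, and Lemma 2 gives the first claim.

Put m₀ := ⌈2κ⌉. Every set of size m₀ is missed with probability at most 1/2. Submultiplicativity gives μ(m) ≤ 2^{−⌊m/m₀⌋}, so Λ ≤ 2m₀ ≤ 6κ. ∎

**Remark.** Suppose vertices are sampled independently with probabilities q₁ ≤ … ≤ q_n. Let s be the largest index with q₁ + … + q_s ≤ 1. Then κ = Θ(s). Indeed, the ⌊s/2⌋ least likely vertices are missed with probability at least 1/2. In the other direction, μ(m) ≤ e^{−m/(s+1)} for m > s.

### 3.3 Arbitrary Samples

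**Theorem 2.** *There is a randomized polynomial-time algorithm, using no information about ℚ, that is O(κ(ℚ) log log n)-competitive for every ℚ.*

**Algorithmic Intuition.** In general, the sample may leave a gap of length ℓ next to v with probability about κ/ℓ, for every scale ℓ. Under the key |X|, one error between v and a distant sampled vertex can push v across that gap. The same error then costs κ at each of log n scales.

To prevent this, we let only sampled vertices whose signatures resemble that of v vote on its position. The endpoints of a long error usually have very different signatures, so each error matters at only O(log log n) scales. The selection of voters must keep the key monotone. We achieve this by making the voters depend only on an earlier part of the key.

Let L := ⌈log₂ n⌉. The *levels* are the numbers J = 2^L, 2^{L−1}, …, 1.

> **Algorithm 2: The multiscale key**
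>
> For each level J, form R_J by including each vertex with probability 1/(L²J), and choose θ_J uniformly from {0, …, J − 1}. All choices are independent of each other and of S. For X ⊆ S, define
> 1. the *sketch* sk_J(X) := X ∩ R_J;
> 2. the *voters* U_J(X) := {w ∈ S : |(sig(w) △ X) ∩ R_J| ≤ 10L};
> 3. the *score* sc_J(X) := ⌊(|X ∩ U_J(X)| + θ_J)/J⌋.
>
> The key F(X) lists the pairs (sk_J(X), sc_J(X)) in decreasing order of J. Keys are compared lexicographically. Sketches are compared lexicographically as indicator vectors, using any fixed order of the coordinates.

To check monotonicity, let X ⊆ Y and consider the first component where their keys differ. If it is a sketch, that of X is smaller. If it is a score, the sketches at that level agree. The voter sets then agree as well, so the score of X is smaller.

Let 𝒢 be the event that the following hold for all vertices x, y and all levels J:

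- **(G1)** If d(x) ≤ L²J, then |err(x) ∩ R_J| ≤ 5L.
- **(G2)** If |(sig(x) △ sig(y)) ∩ R_J| ≤ 10L, then |sig(x) △ sig(y)| ≤ 40L³J.

**Lemma 3.** *The event 𝒢 fails with probability at most n⁻².*

*Proof.* Condition on S. A violation of (G1) means that a binomial variable of mean at most 1 exceeds 5L. This has probability at most 1/(5L + 1)! ≤ n⁻⁵.

A violation of (G2) means that a binomial variable of mean greater than 40L is at most 10L. By the Chernoff bound, this has probability at most e^{−(9/32)·40L} ≤ n⁻⁵. There are at most n³ conditions in total. ∎

The next lemma is the core of the analysis.

**Lemma 4.** *Fix v with d := d(v) ≥ 1 and an integer ℓ ≥ d. Let either*

- *c = v + ℓ and I = {v + 1, …, v + ℓ}, or*
- *c = v − ℓ − 1 and I = {v − ℓ, …, v − 1},*

*where 1 ≤ c < n. Let a be the average of d(w) over w ∈ I. Let b be the number of u ∈ err(v) with ℓ < |u − v| ≤ L⁶ℓ. Then*

$$\Pr[\mathcal G\text{ holds and }v\text{ is charged at }c]
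=O\!\left(\frac{\kappa}{\ell}\Big(b+\frac{d+a}{L}\Big)\right).$$

*Proof.* We first treat c = v + ℓ. Put X := sig(v) and Y := S_c, and define

$$T:=\{w\in I\setminus \mathrm{err}(v): d(w)\le 4a\},\qquad t:=|S\cap T|.$$

Observation 1 and Markov's inequality give |T| ≥ ℓ/4. The set T does not depend on S, so Lemma 1 yields

$$\Pr[t\le j]\le 32\kappa j/\ell\qquad(j\ge1).\tag{1}$$

Note that S ∩ T ⊆ Y ∖ X, and that X ∖ Y consists of the sampled members of err(v) beyond c.

Call a vertex u ∈ err(v) with u > c *near* if |sig(u) △ sig(v)| ≤ 40L⁴d. Let N be the number of near vertices, sampled or not.

Let J₀ be the smallest level with L²J₀ ≥ max{d, 4a}. It exists because L²2^L ≥ 9n. We will show that, under 𝒢, a charge implies one of four events:

- **(E1)** N ≥ 1 and t ≤ 2N.
- **(E2)** J₀ > 1 and t ≤ 2J₀.
- **(E3)** For some level J, the set R_J meets err(v) and t ≤ 4J.
- **(E4)** t ≤ d, and some level J > Ld has sk_J(X) = sk_J(Y) and sc_J(X) > sc_J(Y).

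Steps 1 and 2 assume 𝒢.

*Step 1: levels with equal sketches.* Suppose J ≥ J₀ and sk_J(X) = sk_J(Y). Let U be the common voter set, and put N_J := |U ∩ (X ∖ Y)|.

Every w ∈ S ∩ T belongs to U. To see this, take z ∈ sig(w) △ X outside err(v) ∪ err(w). Then v ≤ z < w, so z ∈ Y ∖ X. Since the sketches agree, z ∉ R_J. Applying (G1) to v and w now gives |(sig(w) △ X) ∩ R_J| ≤ 10L. It follows that

$$|X\cap U|-|Y\cap U|\le N_J-t.\tag{2}$$

If J ≤ Ld, then (G2) shows that every vertex counted by N_J is near. Therefore

$$N_J\le d,\qquad\text{and}\qquad N_J\le N\ \text{ if }J\le Ld.\tag{3}$$

Suppose the scores at level J also agree. Then |Y ∩ U| − |X ∩ U| < J, so (2) gives t < J + N_J. If t > 2J, we obtain N_J > t/2 > J. By (3), this forces J < d and then N > t/2. We have proved:

(∗) If the keys of X and Y agree at a level J ≥ J₀, then t ≤ 2J or (E1) holds.

*Step 2: the first difference between the keys.* Suppose v is charged at c, so F(X) ≥ F(Y). There are three cases.

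*The keys agree at every level J ≥ J₀.* If J₀ > 1, then (∗) gives (E1) or (E2). If J₀ = 1, the keys are equal. By Definition 3, some u ∈ err(v) with u > c has the same key as v. In particular it has the same sketch at level 1, so it is near by (G2). Thus N ≥ 1, and either outcome of (∗) at J = 1 gives (E1).

*The first difference is a sketch at a level J ≥ J₀.* The sketch of X is larger, so R_J meets X ∖ Y ⊆ err(v). If J is the top level, then t ≤ n ≤ J and (E3) holds. Otherwise, (∗) at level 2J gives (E1) or (E3).

*The first difference is a score at a level J ≥ J₀.* The score of X is larger, so (2) gives t < N_J ≤ d. If J ≤ Ld, then (3) gives (E1). Otherwise (E4) holds.

*Step 3: the probabilities of (E2), (E3) and (E4).* From here on we do not condition on 𝒢.

If J₀ > 1, minimality gives J₀ < 2(d + 4a)/L². By (1),

$$\Pr[\mathrm{E2}]=O\big(\kappa(d+a)/(L^2\ell)\big).$$

Each R_J is independent of S, so

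$$\Pr[\mathrm{E3}]\le\sum_J\frac{d}{L^2J}\cdot\frac{128\kappa J}{\ell}=O\!\left(\frac{\kappa d}{L\ell}\right).$$

For (E4), condition on S and all the sets R_J. At a level with equal sketches, |X ∩ U| − |Y ∩ U| ≤ d. The shift θ_J therefore gives X the larger score with probability at most d/J. Since ∑_{J>Ld} d/J ≤ 2/L,

$$\Pr[\mathrm{E4}]\le \frac2L\Pr[t\le d]\le\frac{64\kappa d}{L\ell}.$$

*Step 4: the probability of (E1).* Consider u ∈ err(v) with u − v > L⁶ℓ, and let

$$W:=\{w: v<w<u,\ w\notin \mathrm{err}(u)\cup\mathrm{err}(v)\}.$$

Apply Observation 1 to u and {v, …, u − 1}. Since v ∈ err(u) and d ≤ ℓ, we get |W| ≥ (u − v)/2 − d ≥ L⁶ℓ/4.

Every sampled member of W lies in sig(u) ∖ sig(v). By Lemma 1,

$$\Pr[u\text{ is near}]\le\Pr[|S\cap W|\le40L^4d]\le\frac{1280\kappa d}{L^2\ell}.$$

There are at most d such vertices u. By Markov's inequality, more than d/L of them are near with probability at most 1280κd/(Lℓ).

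Outside that event, N ≤ b + d/L. Then (E1) requires both b + d/L ≥ 1 and t ≤ 2(b + d/L). By (1), this has probability at most 64κ(b + d/L)/ℓ. Adding the bounds for the four events proves the lemma for c = v + ℓ.

*The cut c = v − ℓ − 1.* Define X, Y and T as before, and take near vertices among the u ∈ err(v) with u ≤ c. Now S ∩ T ⊆ X ∖ Y, the set Y ∖ X consists of the sampled members of err(v) that are at most c, and a charge implies F(Y) ≥ F(X).

In Step 1, the vertex z satisfies w ≤ z < v, so it lies in X ∖ Y and is again outside R_J. In Step 4, W is taken between u and v, and its sampled members lie in sig(v) ∖ sig(u). All remaining comparisons hold with X and Y exchanged. ∎

*Proof of Theorem 2.* Run Algorithm 1 with the key of Algorithm 2. If OPT = 0, there are no charges and ALG = 0, so assume OPT ≥ 1. Since M ≤ n², the failure of 𝒢 contributes at most 1 to 𝔼[M].

Fix v with d(v) ≥ 1. By Observation 2, the number of cuts c ≥ v at which it is charged is at most

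$$2d(v)+\sum_{\ell}\ell\cdot\mathbf 1[v\text{ is charged at }v+\ell].$$

Here ℓ ranges over the powers of two with ℓ ≥ d(v) and v + ℓ < n. There are at most L of them.

Write a(v, ℓ) and b(v, ℓ) for the quantities in Lemma 4. On 𝒢, these charges contribute to 𝔼[M] at most

$$4\,\mathrm{OPT}+O(\kappa)\sum_{v,\ell}\Big(b(v,\ell)+\frac{d(v)+a(v,\ell)}{L}\Big).$$

Each u ∈ err(v) is counted in b(v, ℓ) for at most 6 log₂ L + 1 values of ℓ. For fixed ℓ, each vertex lies in at most ℓ of the intervals I, so ∑_v a(v, ℓ) ≤ 2·OPT. The displayed expression is therefore O(κ log L)·OPT.

The cuts c < v are counted in the same way, using the second case of Lemma 4. Lemma 2 completes the proof. ∎

### 3.4 Hardness Results

**Theorem 3.** *For every ℚ, we have ρ(ℚ) ≥ max{1, κ(ℚ) − 2} ≥ κ(ℚ)/3.*

*Proof.* Clearly ρ(ℚ) ≥ 1. Fix a set T and an integer k with 1 ≤ k < |T|/2. Split T into pairs {a_i, b_i} for i ≤ k and a remainder W. Independent fair coins set (x_i, y_i) to either (a_i, b_i) or (b_i, a_i). Fix any order of V ∖ T, and form the hidden order

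$$V\setminus T,\quad x_1,\dots,x_k,\quad W,\quad y_k,\dots,y_1.$$

Direct all edges forward, except that the edge within pair i is always a_i → b_i. This random tournament is independent of S and has 𝔼[OPT] ≤ k/2.

If S misses T, present a₁, b₁, …, a_k, b_k first and the other vertices afterward. When b_i is inserted, the revealed graph is independent of coin i. The algorithm therefore puts y_i before x_i with probability 1/2. In that case, each path x_i → w → y_i with w ∈ W contains a backward edge. These paths are edge-disjoint, so

$$\mathbb E[\mathrm{ALG}]\ge p(T)\cdot k(|T|-2k)/2.$$

An r-competitive algorithm must thus have r ≥ p(T)(|T| − 2k). Taking k = 1 gives r ≥ |T|p(T) − 2. That inequality is trivial when |T| ≤ 2, so we may maximize over all T. ∎

Taking k about |T|/4 loses only a constant factor. The bound therefore does not depend on instances with just one error.

Next we consider the pivot algorithm as run by Chen et al. It processes S in uniformly random order. The first vertex places its in-neighbors on its left and its out-neighbors on its right, and each side is handled recursively.

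**Theorem 4.** *There is a distribution with all marginals 1/2 and κ = 1 on which the pivot algorithm has competitive ratio Ω(log n).*

*Proof.* Include vertex 1 with probability 1/2. Independently, draw ξ uniformly from [0, 1], and include each other vertex independently with probability ξ. A set of m vertices is missed with probability 1/(m + 1) if it excludes vertex 1, and 1/(2m) otherwise. Hence κ = 1.

Take the transitive tournament on 1, …, n and reverse the edge between 1 and n, so that OPT = 1. The size of S ∖ {1} is uniform on {0, …, n − 1}. Vertex 1 is therefore the first sampled pivot with probability

$$\frac1{2n}\sum_{j=1}^{n}\frac1j=\Omega\!\left(\frac{\log n}{n}\right).$$

In that event, n is placed before all of 2, …, n − 1, which creates n − 2 backward edges. ∎

On this distribution, Theorem 2 gives ratio O(log log n). Correcting the marginals does not help the pivot algorithm, since they are already uniform.

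## 4 Extra Sampling Model

Now the algorithm knows ℚ and may buy a set Z of additional vertices before the online phase. We allow it to choose them one at a time, seeing all edges among the vertices obtained so far. Its *sample cost* is the maximum of 𝔼|Z| over tournaments.

For r ≥ 1, let x(ℚ, r) be the minimum of 𝔼|Z| over joint distributions of (S, Z) with S ∼ ℚ such that

$$|T|\cdot\Pr[(S\cup Z)\cap T=\varnothing]\le r\qquad\text{for every }T\subseteq V.$$

This is the value of a linear program of exponential size that does not involve the tournament. For independent samples with probabilities q₁ ≤ … ≤ q_n, also define

$$D(r):=\sum_{i>r}\max\{0,\ 1/r-q_i\}.$$

**Theorem 5.** *Let r ≥ 1 be an integer.*

1. *For every ℚ, any r-competitive algorithm has sample cost at least x(ℚ, 3r). Sample cost x(ℚ, r) suffices for ratio O(r log log n), with no restriction on running time.*
2. *For independent samples, any r-competitive algorithm has sample cost at least D(14r). Sample cost D(r) suffices for ratio O(r) in polynomial time.*

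*Proof.* Run an r-competitive algorithm on a fixed transitive tournament G₀. Let ℚ′ be the resulting distribution of S ∪ Z.

Given T, choose the tournaments in Theorem 3 to agree with G₀ on V ∖ T. Couple the runs by using the same S and the same random choices. Whenever S ∪ Z misses T on G₀, the algorithm sees only edges inside V ∖ T. It therefore makes the same purchases on all of these tournaments. The proof of Theorem 3 applies on this event and gives

$$\kappa(\mathbb Q')\le r+2\le3r.\tag{4}$$

This proves the lower bound in part 1. For the upper bound, draw Z given S from an optimal joint distribution and apply Theorem 2.

For part 2, suppose 7r vertices each had marginal at most 1/(14r) under ℚ′. They would all be missed with probability at least 1/2, contradicting (4). So, with fewer than 7r exceptions, vertex i is bought with probability at least 1/(14r) − q_i. This gives 𝔼|Z| ≥ D(14r).

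For the upper bound, use the oversampling step of Chen et al. For each i > r with q_i < 1/r, if vertex i is not in S, buy it independently with probability (1/r − q_i)/(1 − q_i). The expected cost is D(r). The resulting sample is independent and has μ(m) ≤ e^{1−m/r} for m ≥ r. Hence its κ is at most r, and Theorem 1 applies. ∎

**Comparison with the Distance to Uniform.** Theorem 6 of Chen et al. states that ratio O(1/λ) requires Ω(δ) extra samples, where δ = ∑_v max{0, λ − q_v}. We do not dispute this as a worst-case statement over distributions. However, it does not hold for each distribution.

For λ ≤ 2/3, sample half of the vertices independently at rate λ/2 and the other half at rate 3λ/2. Then δ = λn/4, but D(⌈2/λ⌉) = 0. Part 2 of Theorem 5 gives a bound that does hold for each independent distribution.

For correlated samples, δ can also greatly underestimate the cost. Split V into 1/λ ≥ 2 equal cohorts, and let S be one cohort chosen uniformly. Every marginal is λ, so δ = 0.

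For an integer r ≤ λn/12, the cohorts contain at least n/(24r) disjoint blocks of size 12r. The sample S misses each block with probability at least 1/2. By (4), S ∪ Z misses it with probability at most 1/4. Any r-competitive algorithm therefore has sample cost at least n/(96r). Up to a constant factor, this is the cost of starting with no sample at all.

## 5 Conclusion

The value of a sample for online ranking is governed by the large sets it may miss. The parameter κ gives a lower bound for every distribution. One algorithm comes within O(log log n) of that bound for all distributions at once, and the bound is tight up to a constant for submultiplicative samples. We have not determined whether the log log n factor is necessary for general distributions.

## References

Ailon, N.; Charikar, M.; and Newman, A. 2008. Aggregating inconsistent information: Ranking and clustering. *J. ACM*, 55(5).

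Argue, C.; Frieze, A.; Gupta, A.; and Seiler, C. 2022. Learning from a sample in online algorithms. In *NeurIPS*.

Chen, Q.; Im, S.; Moseley, B.; Xu, C.; and Zhang, R. 2024. Sampling for beyond-worst-case online ranking. In *AAAI*.

Coppersmith, D.; Fleischer, L.; and Rudra, A. 2010. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Trans. Algorithms*, 6(3).

Diaconis, P.; and Graham, R. L. 1977. Spearman's footrule as a measure of disarray. *J. Royal Statistical Society B*, 39(2).

Hebbar, A.; Kumar, R.; Levin, R.; Naor, J.; and Panigrahi, D. 2026. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889.

Indyk, P.; and Motwani, R. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*.

Kaplan, H.; Naori, D.; and Raz, D. 2020. Competitive analysis with a sample and the secretary problem. In *SODA*.

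Lattanzi, S.; Moseley, B.; Vassilvitskii, S.; Wang, Y.; and Zhou, R. 2021. Robust online correlation clustering. In *NeurIPS*.

Mathieu, C.; Sankur, O.; and Schudy, W. 2010. Online correlation clustering. In *STACS*.
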